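# Minimax Precision with a Sampled Interference Graph: Higher-Order Interactions and Optimized Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the all-treated-versus-all-control contrast from one experiment when each arrow of the interference graph is recorded independently with known probability $q$. There are $n$ units, in- and out-degrees are at most $d$, and each outcome is a polynomial of fixed order $\beta$ with absolute coefficient mass at most one. Let $k$ be the largest odd integer not exceeding $\beta$, and assume $k\le d\le n-1$. If assignment may not use the recorded arrows, the minimax squared risk over all designs and estimators has order

$$
\min\Big\{1,\ \frac{d^{k+1}}n+\frac{d^k}{nq^k}\Big\},
$$

and fair Bernoulli assignment attains it. If assignment may use the recorded arrows, uniform consistency is possible exactly when $\min\{d^k/q^k,\ d/q^{2k-1}\}=o(n)$. For additive responses and $q\le d^{-\varepsilon}$, the risk in this second problem has order $\min\{1,d/(nq)\}$. For larger $q$ this additive rate holds within a factor $\log(ed)$. Constants depend only on $\beta$ and $\varepsilon$.

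## 1 Introduction

This paper asks how precisely a total treatment effect can be estimated when an audit reveals only a random sample of the interference graph. Our starting point is the manuscript [S]. For additive responses and independent fair treatments, its Theorem 2 shows that the minimax squared risk has order

$$
\min\Big\{1,\ \frac{d^2}n+\frac d{nq}\Big\}. \tag{1}
$$

In that experiment consistency requires $d=o(\sqrt n)$, and retention beyond order $1/d$ does not improve the rate. The manuscript leaves treatment interactions and other assignment mechanisms open.

We address both, keeping its target, degree bounds, coefficient normalization, and audit. Responses have fixed interaction order $\beta$. Throughout, $k$ is the largest odd integer at most $\beta$, and $k\le d\le n-1$. A design is *blind* if it ignores the recorded graph and *informed* if it may use it. The estimator always sees the recorded graph. There are three results.

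1. **Blind designs.** Theorem 1 gives the rate $\min\{1,d^{k+1}/n+d^k/(nq^k)\}$. The converse covers every blind design, with arbitrary treatment probabilities and dependence. The case $\beta=1$ with fair Bernoulli assignment is (1).

2. **Informed designs.** Theorem 2 shows that uniform consistency is possible exactly when $\min\{d^k/q^k,d/q^{2k-1}\}=o(n)$. For $\beta\le2$ this reads $nq/d\to\infty$, so the requirement $d=o(\sqrt n)$ disappears.

3. **Informed designs for additive responses.** Theorem 3 improves (1) to the sharp rate $\min\{1,d/(nq)\}$ when $q\le d^{-\varepsilon}$ for a fixed $\varepsilon>0$. For other $q$ the bounds differ by at most a factor of order $\log(ed)$.

The upper bounds use three procedures: an inverse-inclusion score, a design in which a few units pass random doses to their recorded sources, and a design that links treatments through Gaussian variables. The lower bounds rest on one family of priors, under which an outcome depends on at most $k$ sources hidden among decoys. An arbitrary assignment then affects the risk bound through a single explicit statistic.

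Section 2 discusses related work, and Section 3 defines the experiment. Sections 4 and 5 give the results and their consequences for edge collection. Section 6 lists what remains open. The proofs are in the appendices.

## 2 Related work

The closest work is [S]. The audit model, the additive inverse-inclusion score, and the separation of its variance into assignment and audit parts come from there. Its converse uses complete bipartite blocks and a Walsh expansion under fair Bernoulli assignment. Our converse uses a different prior and does not rely on its results.

The polynomial model and the SNIPE estimator are due to Cortez-Rodriguez et al. [2023]. Our first score is SNIPE with Horvitz–Thompson weights on recorded subsets. The cancellation of even orders at probability one half is already visible in the SNIPE weights. A sharp supplied-graph benchmark under Bernoulli assignment is credited in [S] to CausalSmith [2026], and we claim no novelty for the Bernoulli rate at $q=1$ at any order. Eichhorn et al. [2024] bound bias and variance for polynomial responses under general designs on a known graph.

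Kandiros et al. [2026] optimize over designs and estimators when the graph is known and neighborhood interference is unrestricted. Their Corollary 1.2 places the total-effect risk between orders $\sqrt{d_{\rm avg}(G^2)}/n$ and $\lambda(G^2)/n$. These involve the average degree and largest eigenvalue of the two-hop graph. We adopt their joint optimization, but the graph is sampled and the worst case ranges over graphs.

Our second procedure combines known ideas. These are ego clusters [Saint-Jacques et al., 2019], sparse random selection with a priority rule [Kandiros et al., 2024], and polynomial extrapolation in the treatment probability [Cortez et al., 2022]. Assignment through latent Gaussians is also established; see Guo et al. [2025]. What our third procedure adds is a bounded link whose low-order nonlinear Hermite coefficients vanish.

Other treatments of incomplete networks correct exposure means for known edge-error rates [Li et al., 2021], use neighborhood supersets [Shankar et al., 2024], or design the experiment under a network prior [Viviano, 2020].

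## 3 Population, causal target, and observation design

Let $V=\{1,\dots,n\}$. A simple directed graph $G$ without loops has an arrow $(j,i)$ when source $j$ may affect recipient $i$. Put $N_i=\{i\}\cup\{j:(j,i)\in G\}$ and $D=d+1$. Positive constants $c,C$ depend only on $\beta$ and may change between lines. The same holds for the constants in $\asymp$ unless stated otherwise.

**Definition 1 (Schedule class).** The class $\mathcal M_{n,d,\beta}$ consists of schedules $\theta=(G,(c_{i,S}))$ in which all in- and out-degrees are at most $d$ and

$$
Y_i(z)=\sum_{S\subseteq N_i,\ |S|\le\beta}c_{i,S}\prod_{j\in S}z_j,
\qquad \sum_S|c_{i,S}|\le1,
\qquad z\in\{0,1\}^V.
$$

The target is $\tau=n^{-1}\sum_i\tau_i$, where $\tau_i=Y_i(\mathbf 1)-Y_i(\mathbf 0)$.

Thus $|Y_i|\le1$ and $|\tau|\le1$. Each $N_i$ has at most $D$ elements, and each unit lies in at most $D$ of these sets.

**Assumption 1 (Audit).** The marks $W_{ij}$, $j\ne i$, are independent Bernoulli$(q)$ variables, with $q$ known. The recorded graph is $H=\{(j,i)\in G:W_{ij}=1\}$.

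**Definition 2 (Designs and estimators).** Let $\xi$ be a uniform seed independent of the audit. An *informed design* is a measurable rule $Z=Z(H,\xi)\in\{0,1\}^V$. It is *blind* if it depends only on $\xi$. An estimator is a measurable real function $T(H,Z,Y(Z),\xi)$. All rules may depend on $n,d,\beta,q$.

Write $X_j=2Z_j-1$, $X_S=\prod_{j\in S}X_j$, and $Z_S=\prod_{j\in S}Z_j$.

**Definition 3 (Minimax risks).** Let $R^{\rm in}$ be the infimum of

$$
\sup_{\theta\in\mathcal M_{n,d,\beta}}\mathbb E_\theta(T-\tau)^2
$$

over informed designs and estimators. Define $R^{\rm bl}$ by restricting to blind designs. Define $R^{\rm Ber}$ by restricting further to independent fair treatments.

Clearly $R^{\rm in}\le R^{\rm bl}\le R^{\rm Ber}\le1$. For $\beta=1$, $R^{\rm Ber}$ is the risk studied in [S].

## 4 Minimax precision and attainable estimation

We first define the three procedures for $q>0$. All auxiliary variables are generated from the seed.

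**Definition 4 (Inverse-inclusion score).** Assign independent fair treatments. With $H_i=\{i\}\cup\{j:(j,i)\in H\}$, set

$$
T^{\rm Ber}=\frac1n\sum_iw_iY_i(Z),
\qquad
w_i=2\sum_{\substack{S\subseteq H_i\\ |S|\le k,\ |S|\text{ odd}}}q^{-|S\setminus\{i\}|}X_S .
$$

The two informed procedures are used when $dq\ge1$. They handle own treatment like any other source. Draw additional independent marks $W_{ii}\sim\text{Bernoulli}(q)$, and form the observable sets

$$
\widetilde H_i=\{j\in N_i:W_{ij}=1\},
\qquad O_j=\{i:j\in\widetilde H_i\},
\qquad h_j=|O_j|.
$$

**Definition 5 (Dosed ego design).** Fix $\rho\in(0,1]$. Each unit $i$ independently draws three independent variables:

- a label $\sigma_i$, equal to $+1$ or $-1$ with probability $\rho/2$ each, and zero otherwise;
- a dose $t_i$, uniform on $\mathcal T=\{0,1/k,\dots,1\}$;
- a fair sign $\eta_i$.

If $\sigma_i\ne0$, unit $i$ *claims* each $j\in\widetilde H_i$ independently with probability $t_i$. An unclaimed unit receives $X_j=\eta_j$. A claimed unit receives the label of its claimant with the least index. Set

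$$
T^{\rm ego}=\frac1n\sum_i\frac{2\sigma_i\omega(t_i)}\rho Y_i(Z),
\qquad
\omega(t)=(k+1)\prod_{t'\in\mathcal T\setminus\{t\}}\frac{q^{-1}-t'}{t-t'} .
$$

A selected unit claims each true source with probability at most $q$. The weight $\omega$ extrapolates to probability one.

**Definition 6 (Gaussian link design).** Put

$$
\lambda=Dq,\qquad \nu=10\lambda,\qquad
p=3+\Big\lfloor\frac{\log\lambda}{\log(e/q)}\Big\rfloor,\qquad L=5\sqrt p .
$$

Let $\phi:\mathbb R\to[-L,L]$ be the function given by Lemma 4. Call source $j$ *light* if $h_j\le\nu$ and *heavy* otherwise. For light $j$ define

$$
\psi_j(x)=\frac1L\,\mathbb E\,\phi\Big(\frac{x+\sqrt{2\nu-h_j}\,g}{\sqrt{2\nu}}\Big),
\qquad g\sim N(0,1).
$$

Draw independent standard normals $g_1,\dots,g_n$. Given these and the marks, draw the signs $X_j$ independently. Their means are $\bar X_j=\psi_j(\sum_{i\in O_j}g_i)$ for light $j$ and $\bar X_j=0$ for heavy $j$. Set

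$$
T^{\rm G}=\frac2{nq}\Big(L\sqrt{2\nu}\sum_ig_iY_i(Z)+\sum_{j\text{ heavy}}X_j\sum_{i\in O_j}Y_i(Z)\Big).
$$

**Definition 7 (Risk scales).** For $q>0$ put

$$
F^{\rm bl}=\min\Big\{1,\frac{d^{k+1}}n+\frac{d^k}{nq^k}\Big\},
\qquad
r=\frac1n\min\Big\{\frac{d^k}{q^k},\frac d{q^{2k-1}}\Big\},
\qquad F^{\rm in}=\min\{1,r\}.
$$

At $q=0$ put $F^{\rm bl}=F^{\rm in}=1$.

The minimum defining $r$ equals its first entry when $dq\le1$ and its second when $dq\ge1$. Always $r\ge d/n$.

**Theorem 1 (Blind precision frontier).** For $\beta\ge1$, $k\le d\le n-1$, and $q\in[0,1]$,

$$
cF^{\rm bl}\le R^{\rm bl}\le R^{\rm Ber}\le CF^{\rm bl}.
$$

The upper bound is attained by $T^{\rm Ber}$ when $F^{\rm bl}<1$, and by the zero estimator otherwise.

**Theorem 2 (Informed consistency frontier).** For $\beta\ge1$, $k\le d\le n-1$, and $q\in[0,1]$,

$$
cF^{\rm in}\le R^{\rm in}\le C\sqrt{F^{\rm in}} .
$$

If $dq\le1$, then $R^{\rm in}\asymp R^{\rm Ber}\asymp F^{\rm in}$.

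Consequently, for fixed $\beta$ and sequences $d_n,q_n$ in this range, some informed design admits a uniformly mean-square consistent estimator if and only if $F^{\rm in}\to0$.

**Theorem 3 (Informed precision for additive responses).** For $\beta=1$, $1\le d\le n-1$, and $q\in(0,1]$,

$$
c\min\Big\{1,\frac d{nq}\Big\}\le R^{\rm in}
\le C\min\Big\{1,\ \frac d{nq}\Big(1+\frac{\log(ed)}{\log(e/q)}\Big)\Big\}.
$$

In particular, fix $\varepsilon\in(0,1]$. If $q\le d^{-\varepsilon}$, then $R^{\rm in}\asymp\min\{1,d/(nq)\}$, with constants depending only on $\varepsilon$.

## 5 Edge collection and the timing of the audit

Theorems 1 and 2 give the following necessary and sufficient conditions for uniform consistency, for $d\ge k$.

| Order | Blind assignment | Informed assignment |
|---|---|---|
| $\beta=1,2$ | $d^2+d/q=o(n)$ | $d/q=o(n)$ |
| $\beta=3,4$ | $d^4+d^3/q^3=o(n)$ | $\min\{d^3/q^3,\ d/q^5\}=o(n)$ |

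Under blind assignment, the degree and collection terms balance at $q=d^{-1/k}$. Pairwise interactions therefore leave the rate (1) unchanged. Third-order interactions move the balance point from $1/d$ to $d^{-1/3}$.

When $dq\le1$, seeing the audit before assigning treatment improves the risk by at most a constant factor, at every fixed order. Above that level the timing can matter greatly. For additive responses with $d^2\le n$ and $1/d\le q\le d^{-\varepsilon}$, the ratio $R^{\rm bl}/R^{\rm in}$ has order $dq$.

For example, take additive responses, $d\asymp n^{2/3}$, and $q=d^{-1/4}$. Every blind procedure has worst-case risk bounded away from zero. The informed minimax risk has order $n^{-1/6}$.

## 6 Limitations and future work

Two gaps remain for informed designs. For $\beta\ge2$ and large $dq$, we determine the consistency threshold but not the rate. For $\beta=1$ and $q=d^{-o(1)}$, we do not know whether the logarithmic ratio in Theorem 3 is needed.

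We make no claim about sharp constants or about orders growing with $n$. The condition $k\le d$ is automatic for $\beta\le2$ and holds whenever $\beta\le d$; the other cases are not treated. The link $\phi$ is obtained by duality, not in closed form. As in [S], retention is known and no false arrows are recorded.

# Appendices

## A Observable estimation

### A.1 Variance inequalities and the inverse-inclusion score

**Lemma 1 (Two variance bounds).** Let $(U_l)$ be finitely many independent variables. Let $\mathbb E_l$ integrate out $U_l$, and put $\Delta_l=I-\mathbb E_l$. Let the $F_i$ be square-integrable functions of $(U_l)$.

(a) If each $U_l$ enters at most $D$ of the $F_i$, then $\operatorname{Var}\sum_iF_i\le D\sum_i\operatorname{Var}F_i$.

(b) If $\mathbb E_iF_i=0$ for all $i$, then
$$\mathbb E\Big(\sum_iF_i\Big)^2\le\sum_i\mathbb EF_i^2+\sum_{i\ne l}\mathbb E(\Delta_lF_i)^2.$$

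*Proof.* The $\Delta_l$ are commuting orthogonal projections. For (a), take the orthogonal Hoeffding decomposition of each $F_i$. A nonempty index set occurs in at most $D$ of these decompositions, so Cauchy–Schwarz on each component gives the bound.

For (b), $F_i=\Delta_iF_i$ gives $\mathbb E[F_iF_l]=\mathbb E[(\Delta_lF_i)(\Delta_iF_l)]$. Apply $2xy\le x^2+y^2$ and sum. ∎

**Lemma 2 (Score risk).** For $q>0$, $T^{\rm Ber}$ is unbiased and

$$
\operatorname{Var}T^{\rm Ber}\le\frac4n\big[D^{k+1}+(1+d/q)^k\big].
$$

*Proof.* Given $Z$, the weights $w_i$ are independent. Their means are $\bar w_i=2\sum_SX_S$, summed over odd $S\subseteq N_i$ with $|S|\le k$.

Expand $Y_i=\sum_S\widehat Y_i(S)X_S$, where $S\subseteq N_i$ and $|S|\le\beta$. Orthonormality gives

$$
\mathbb E[\bar w_iY_i]=2\sum_{|S|\text{ odd}}\widehat Y_i(S)=\tau_i .
$$

The map $S\mapsto S\setminus\{i\}$ is injective on odd sets. Hence

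$$
\mathbb Ew_i^2\le4\sum_{s=0}^k\binom dsq^{-s}\le4(1+d/q)^k,
\qquad \mathbb E\bar w_i^2\le4D^k .
$$

The first bound gives $\mathbb E\operatorname{Var}(T^{\rm Ber}\mid Z)\le4(1+d/q)^k/n$. The second, with Lemma 1(a), gives $\operatorname{Var}\mathbb E[T^{\rm Ber}\mid Z]\le4D^{k+1}/n$. ∎

### A.2 The dosed ego design

**Lemma 3 (Ego risk).** Suppose $dq\ge1$ and $r\le1$. With $\rho=\sqrt r/(Dq)$, every schedule satisfies $\mathbb E(T^{\rm ego}-\tau)^2\le C\sqrt r$.

*Proof.* Write $w_i=2\sigma_i\omega(t_i)/\rho$. Let $U_i$ collect $(W_{ij})_j$, $\sigma_i$, $t_i$, and the claim coins of unit $i$. The $U_i$ and the $\eta_j$ are mutually independent. For every $S$ with $|S|\le\beta$,

$$
\sum_l\mathbb P(l\text{ claims a member of }S)\le\beta D\rho q=\beta\sqrt r. \tag{2}
$$

**1. Extrapolation.** For a polynomial $f$, let $\Lambda f=\mathbb E[\omega(t_i)f(qt_i)]$. Lagrange interpolation gives $\Lambda f=f(1)$ when $\deg f\le k$. Also $|\omega|\le(k+1)(k/q)^k$, so $|\Lambda f|\le C$ for $f(u)=u^{k+1}$.

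**2. Conditional means.** Fix $S\subseteq N_i$ with $|S|\le\beta\le k+1$, and hold fixed everything except $U_i$. Given $\sigma_i=\pm1$ and $t_i$, unit $i$ claims the members of $S$ independently with probability $u=qt_i$. The conditional mean of $Z_S$ is therefore a product $f_\pm(u)$ of $|S|$ factors from $\{0,1,u,1-u\}$. Hence

$$
\mathbb E_i[w_iZ_S]=\Lambda(f_+-f_-),
$$

which is bounded in absolute value by $C$.

If no unit other than $i$ claims a member of $S$, then

$$
f_\pm(u)=\prod_{j\in S}\frac{1\pm u+(1-u)\eta_j}2 .
$$

Let $\Phi_S(\eta)$ be the value of $\Lambda(f_+-f_-)$ for these two polynomials. It is also bounded by $C$. By (2),

$$
\|\mathbb E_i[w_iZ_S]-\Phi_S\|_2\le Cr^{1/4}.
$$

Averaging over $\eta$ gives

$$
\mathbb E\Phi_S=\Lambda\Big[\Big(\frac{1+u}2\Big)^{|S|}-\Big(\frac{1-u}2\Big)^{|S|}\Big].
$$

The bracket is an odd polynomial, so its degree is at most $k$. Thus $\mathbb E\Phi_S=\mathbf 1\{S\ne\varnothing\}$.

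It follows that $n^{-1}\sum_{i,S}c_{i,S}\Phi_S$ has mean $\tau$. By Lemma 1(a), its variance is at most $CD/n\le Cr$. The mass bound and Minkowski's inequality now give

$$
\mathbb E\Big(\frac1n\sum_i\mathbb E_i[w_iY_i]-\tau\Big)^2\le C\sqrt r. \tag{3}
$$

**3. Fluctuations.** Put $F_i=\Delta_i(w_iY_i)$, so that $\mathbb EF_i^2\le\mathbb Ew_i^2\le Cq^{-2k}/\rho$.

For $l\ne i$, let $Y_i^{(l)}$ be the outcome obtained by erasing all claims of $l$. It does not depend on $U_l$, so

$$
\Delta_lF_i=\Delta_i\Delta_l\big[w_i(Y_i-Y_i^{(l)})\big].
$$

The mass bound gives

$$
(Y_i-Y_i^{(l)})^2\le\sum_S|c_{i,S}|\,\mathbf 1\{l\text{ claims a member of }S\}.
$$

These indicators are independent of $w_i$. By (2), $\sum_{l\ne i}\mathbb E(\Delta_lF_i)^2\le\beta\,\mathbb Ew_i^2$. Lemma 1(b), applied given $\eta$, yields

$$
\mathbb E\Big(\frac1n\sum_iF_i\Big)^2\le\frac C{n\rho q^{2k}}=\frac{CD}{nq^{2k-1}\sqrt r}\le C\sqrt r .
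$$

Combining this with (3) proves the lemma. ∎

### A.3 The Gaussian link design

**Lemma 4 (A bounded link).** Let $g$ be standard normal and $p\ge1$ an integer. There is a measurable $\phi$ with $|\phi|\le5\sqrt p$ such that $\mathbb E[\phi(g)f(g)]=\mathbb E[gf(g)]$ for every polynomial $f$ of degree at most $p$.

*Proof.* Gaussian hypercontractivity states that $\|f\|_4\le3^{p/2}\|f\|_2$ for such $f$ [Janson, 1997, Theorem 5.10]. Together with $\|f\|_2\le\|f\|_1^{1/3}\|f\|_4^{2/3}$, this gives $\|f\|_2\le3^p\|f\|_1$.

Cauchy–Schwarz and the Gaussian tail bound give $\mathbb E[g^2\mathbf 1\{|g|>4\sqrt p\}]\le3e^{-4p}$. Therefore

$$
|\mathbb E[gf(g)]|\le\big(4\sqrt p+\sqrt3\,(3/e^2)^p\big)\|f\|_1\le5\sqrt p\,\|f\|_1 .
$$

Extend this functional to Gaussian $L^1$ by Hahn–Banach, and represent the extension by a bounded function. ∎

**Lemma 5 (Gaussian design risk).** If $\beta=1$ and $dq\ge1$, then $T^{\rm G}$ is unbiased and $\operatorname{Var}T^{\rm G}\le Cp\,d/(nq)$.

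*Proof.* Write $Y_i=\mu_i+\sum_jb_{ij}X_j$, with $b_{ij}=0$ for $j\notin N_i$. Then $\sum_j|b_{ij}|\le1/2$ and $\tau_i=2\sum_jb_{ij}$. Put

$$
\bar b_j=\sum_{i\in O_j}b_{ij},\qquad o_{jl}=|O_j\cap O_l|,
$$

$$
A=\sum_ig_iY_i,\qquad B=\sum_{j\text{ heavy}}X_j\sum_{i\in O_j}Y_i .
$$

Steps 1–3 condition on all the marks $W$.

**1. Slopes.** For light $j$, the function $\psi_j$ is a Gaussian smoothing, with variance at least $\nu$, of a function bounded by one. So it has bounded derivatives of all orders, and $|\psi_j'|\le\nu^{-1/2}$. In particular $\|\nabla_g\bar X_j\|\le1$.

Expand $\phi=\sum_s\phi_s\mathsf H_s$ in orthonormal Hermite polynomials. By Lemma 4, $\phi_1=1$, the other $\phi_s$ with $s\le p$ vanish, and $\sum_s\phi_s^2\le L^2$.

For light $j$ with $h_j\ge1$, put $\gamma_j=h_j^{-1/2}\sum_{i\in O_j}g_i$ and $\Gamma_j=\psi_j'(\sqrt{h_j}\,\gamma_j)$. Mehler's formula and $\mathsf H_s'=\sqrt s\,\mathsf H_{s-1}$ give

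$$
\Gamma_j=\frac1{L\sqrt{2\nu}}\sum_{s\ge1}\sqrt s\,\phi_s\Big(\frac{h_j}{2\nu}\Big)^{(s-1)/2}\mathsf H_{s-1}(\gamma_j).
$$

The correlation of $\gamma_j$ and $\gamma_l$ is $o_{jl}/\sqrt{h_jh_l}$. Hence $\mathbb E\Gamma_j=1/(L\sqrt{2\nu})$ and

$$
0\le\operatorname{Cov}(\Gamma_j,\Gamma_l)
=\frac1{2\nu L^2}\sum_{s>p}s\phi_s^2\Big(\frac{o_{jl}}{2\nu}\Big)^{s-1}
\le\frac1{2\nu}\Big(\frac{o_{jl}}\nu\Big)^p. \tag{4}
$$

The last step uses $o_{jl}\le\nu$ and $s2^{1-s}\le1$.

**2. The sum $A$.** Let $\bar Y_i=\mu_i+\sum_jb_{ij}\bar X_j$ and $\partial_i=\partial/\partial g_i$. Then $A=A_1+A_2+A_3$, where

$$
A_1=\sum_j(X_j-\bar X_j)\sum_ib_{ij}g_i,\qquad
A_2=\sum_i(g_i\bar Y_i-\partial_i\bar Y_i),\qquad
A_3=\sum_{j:\,1\le h_j\le\nu}\bar b_j\Gamma_j .
$$

Conditional independence of the signs gives $\mathbb EA_1=0$ and $\mathbb EA_1^2\le\sum_{i,j}b_{ij}^2\le n$.

Gaussian integration by parts gives $\mathbb EA_2=0$ and

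$$
\mathbb EA_2^2=\sum_i\mathbb E\bar Y_i^2+\sum_{i,l}\mathbb E[\partial_l\bar Y_i\,\partial_i\bar Y_l]
\le\sum_i\mathbb E\big[\bar Y_i^2+\|\nabla\bar Y_i\|^2\big]\le2n .
$$

Finally, $L\sqrt{2\nu}\,\mathbb EA_3=\sum_{j\text{ light}}\bar b_j$. Since $|\bar b_l|\le\nu$ for light $l$, (4) gives

$$
\operatorname{Var}(A_3\mid W)\le\sum_{i,j}|b_{ij}|W_{ij}\Big(1+\sum_{l\ne j}(o_{jl}/\nu)^p\Big). \tag{5}
$$

**3. The sum $B$.** Each heavy sign is fair and independent of all other signs. Write

$$
B=\sum_{j\text{ heavy}}\bar b_j+\sum_{j\text{ heavy}}X_jV_j,
\qquad V_j=\sum_{i\in O_j}(Y_i-b_{ij}X_j).
$$

The function $V_j$ does not involve $X_j$, and $|V_j|\le h_j$. Its coefficients on the other signs have absolute sum at most $h_j$. Thus the second sum has mean zero, and Lemma 1(b) gives

$$
\operatorname{Var}(B\mid W)\le2\sum_{j\text{ heavy}}h_j^2 .
$$

**4. Averaging over the marks.** Each $h_j$ is binomial with mean at most $\lambda$. If $h_j>\nu$, then $h_j\le2(h_j-\mathbb Eh_j)$. So $\mathbb E\operatorname{Var}(B\mid W)\le8n\lambda$.

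To average (5), note that a binomial variable $K$ satisfies $\|K\|_s\le\mathbb EK+s$ for integers $s\ge1$. This follows by induction from $\mathbb EK^s\le\mathbb EK\cdot\mathbb E(1+K)^{s-1}$.

Fix $j\in N_i$ and condition on $W_{ij}=1$. For $l\ne j$, expand

$$
o_{jl}^p=\sum_{u:\,j,l\in N_u}W_{uj}W_{ul}\,o_{jl}^{p-1}.
$$

Summed over $(u,l)$, the conditional probabilities of $W_{uj}W_{ul}=1$ total at most $Dq+D^2q^2\le2\lambda^2$. Given such an event as well, $o_{jl}$ is stochastically dominated by $2+\text{Bin}(D,q^2)$. Therefore

$$
\sum_{l\ne j}\mathbb E\big[(o_{jl}/\nu)^p\mid W_{ij}=1\big]
\le\frac{2\lambda^2}\nu\Big(\frac{p+1+\lambda q}{10\lambda}\Big)^{p-1}
\le\lambda\max\Big\{\frac{p+1}{5\lambda},\frac q5\Big\}^{p-1}.
$$

The right side is at most one. For the first entry, use $p+1\le4+\log\lambda\le5\sqrt\lambda$ and $p-1\ge2$. For the second, the choice of $p$ gives $(q/e)^{p-1}\le1/\lambda$. Hence $\mathbb E\operatorname{Var}(A\mid W)\le Cn$.

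**5. Conclusion.** Steps 2 and 3 give

$$
\mathbb E[T^{\rm G}\mid W]=\frac2{nq}\sum_{i,j}W_{ij}b_{ij}.
$$

This has mean $\tau$ and variance at most $1/(nq)$. Also

$$
\mathbb E\operatorname{Var}(T^{\rm G}\mid W)\le\frac{C(L^2\nu n+n\lambda)}{n^2q^2}\le\frac{Cp\,d}{nq}.
$$

Adding the two contributions proves the lemma. ∎

## B Complete-record experiments with hidden sources

Let $\mathcal P$ be the family of $k$-subsets of $\{1,\dots,2k-1\}$. We call its members *types*. Put $n_0=512k|\mathcal P|$. Appendices B and C assume $n\ge n_0d$, $d\ge k$, and $q>0$.

The construction has a replication factor $\kappa$. We use either $\kappa=1$, or $\kappa=d$ together with $q=1$. Set

$$
\ell=\lfloor d/k\rfloor,\qquad a=\lfloor n/(4d)\rfloor,\qquad M=ad/\kappa .
$$

Let $m$ be the largest multiple of $|\mathcal P|$ not exceeding $M/(64k)$. Then

$$
\ell\ge\frac d{2k},\qquad \frac n{1024k}\le m\kappa\le\frac n2 .
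$$

**Definition 8 (Graph prior).** Take disjoint *pools* of $a$ source units, indexed by $(s,u)$ with $1\le s\le2k-1$ and $1\le u\le\ell$. They use at most $n/2$ units. Each source owns $d/\kappa$ *stubs*, so each pool has $M$ stubs.

From the remaining units form $m$ *rows* of $\kappa$ recipients, with equally many rows of each type. Row $i$, of type $P_i$, has a *slot* $(i,s,u)$ for each $s\in P_i$ and $u\le\ell$.

Independently in each pool, match slots to stubs by a uniform injection. Let $j(i,s,u)$ be the owner of the matched stub, and draw an arrow from it to every unit in row $i$.

In-degrees are at most $k\ell\le d$, and out-degrees are at most $d$.

**Definition 9 (Response prior).** Independently of the graph, draw independent parameters $\vartheta_{P,I}$, uniform on $[-\frac12,\frac12]$, for $P\in\mathcal P$ and $I\subseteq P$. Given $\vartheta$, each row independently draws:

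- a uniform subset $I_i\subseteq P_i$, and then a sign $\epsilon_i$ with mean $\vartheta_{P_i,I_i}$;
- independently of these, independent uniform indices $u_{i,s}\in\{1,\dots,\ell\}$ for $s\in P_i$.

Every unit in row $i$ has outcome

$$
3^{-k}\epsilon_i\prod_{s\in I_i}\big(2z_{j(i,s,u_{i,s})}-1\big).
$$

All other outcomes are zero.

The coefficient mass of a row outcome is $3^{|I_i|-k}\le1$, so every such schedule lies in $\mathcal M_{n,d,\beta}$. Define

$$
f_{P,\vartheta}(x)=2^{-k}\sum_{I\subseteq P}\vartheta_{P,I}\prod_{s\in I}x_s .
$$

The target is $\tau=\frac{2\kappa}{3^kn}\sum_i\epsilon_i\mathbf 1\{|I_i|\text{ odd}\}$. Its conditional mean is the linear functional

$$
\Psi(\vartheta)=\mathbb E[\tau\mid\vartheta]
=\frac{\kappa m}{3^kn|\mathcal P|}\sum_P\big[f_{P,\vartheta}(\mathbf 1)-f_{P,\vartheta}(-\mathbf 1)\big].
$$

Conditional independence of the rows gives

$$
\mathbb E(\tau-\Psi(\vartheta))^2\le\kappa/n. \tag{6}
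$$

Call a slot *revealed* if its arrows are recorded. In both cases for $\kappa$, slots are revealed independently with probability $q$, independently of the schedule.

Let $\mathcal F$ consist of the seed, the set of revealed slots, and their matched stubs. For every informed design, $\mathcal F$ determines $H$ and $Z$. It is independent of all draws in Definition 9.

Call a stub *free* if it is not matched to a revealed slot. Each pool has at least $M-m\ge M/2\ge m$ free stubs. Let $\bar x_{s,u}$ be the average of the owner's sign $X_j$ over the free stubs of pool $(s,u)$. Define the $\mathcal F$-measurable quantities

$$
\bar x_s=\frac1\ell\sum_u\bar x_{s,u},
\qquad
\delta_{i,s}=\frac1\ell\sum_{u:\,(i,s,u)\text{ revealed}}\big(X_{j(i,s,u)}-\bar x_{s,u}\big),
\qquad
J=\sum_{i=1}^m\prod_{s\in P_i}\delta_{i,s}^2 .
$$

## C Testing bounds

We use the following consequence of Diaconis and Freedman [1980, Theorem 4]. For an urn of $N$ balls in two colours, the colour sequences of $t\le N$ draws with and without replacement have laws within total variation $4t/N$.

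**Lemma 6 (From $J$ to risk).** Every informed design and estimator satisfy

$$
\sup_\theta\mathbb E_\theta(T-\tau)^2+\frac\kappa n\ge\frac c{1+\mathbb EJ}.
$$

*Proof.* Condition on $\mathcal F$. The estimator is then a function of the $m$ row outcomes, and $\vartheta$ is still uniform on its cube. Let $\mathsf P_\vartheta$ be the law of the row outcomes given $\mathcal F$ and $\vartheta$.

**1. Product approximation.** The unrevealed slots are matched to free stubs by uniform injections, independently across pools. Condition further on the row draws of Definition 9. In each pool, the signs at the unrevealed chosen slots $(i,s,u_{i,s})$ then form a sample without replacement.

Let $\mathsf Q_\vartheta$ be the outcome law obtained by sampling them with replacement instead. There are at most $km$ draws in all, from urns of size at least $M/2$. Summing over pools and averaging over the row draws gives

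$$
\operatorname{TV}(\mathsf P_\vartheta,\mathsf Q_\vartheta)\le8km/M\le1/8 .
$$

Under $\mathsf Q_\vartheta$ the rows are independent. Within row $i$, the signs at the chosen slots are independent with means $\bar x_s+\delta_{i,s}\in[-1,1]$. The row outcome is therefore $3^{-k}$ times a sign with mean

$$
f_{P_i,\vartheta}\big((\bar x_s+\delta_{i,s})_{s\in P_i}\big)\in[-\tfrac12,\tfrac12].
$$

**2. A weakly identified direction.** Among $\bar x_1,\dots,\bar x_{2k-1}$, some $k$ are all nonnegative or all nonpositive. Let $P$ be the first type indexing such a collection. Set $v_{P,I}=\prod_{s\in P\setminus I}(-\bar x_s)$, and let $v$ vanish on the other types. Then $\|v\|_\infty\le1$ and

$$
f_{P,v}(x)=2^{-k}\prod_{s\in P}(x_s-\bar x_s).
$$

Because $k$ is odd,

$$
f_{P,v}(\mathbf 1)-f_{P,v}(-\mathbf 1)
=2^{-k}\Big[\prod_{s\in P}(1-\bar x_s)+\prod_{s\in P}(1+\bar x_s)\Big]\ge2^{-k}.
$$

Hence $\Psi(v)\ge c$.

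**3. Comparison.** Put $h=\frac14(1+J)^{-1/2}$. For $\|\vartheta\|_\infty\le1/4$, let $\vartheta'=\vartheta+hv$, which lies in the support of the prior. Passing from $\mathsf Q_\vartheta$ to $\mathsf Q_{\vartheta'}$ changes the mean sign of a type-$P$ row by $h2^{-k}\prod_{s\in P}\delta_{i,s}$. Other rows are unchanged.

Two signs with means $y,y'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $\frac43(y-y')^2$. Therefore

$$
\operatorname{KL}(\mathsf Q_{\vartheta'}\|\mathsf Q_\vartheta)\le h^2J/3\le1/48 .
$$

Pinsker's inequality and Step 1 give $\operatorname{TV}(\mathsf P_\vartheta,\mathsf P_{\vartheta'})\le1/2$.

Let $\mathcal R(\vartheta)=\int(T-\Psi(\vartheta))^2\,d\mathsf P_\vartheta$. Integrating the sum of the two squared errors against $\mathsf P_\vartheta\wedge\mathsf P_{\vartheta'}$ gives Le Cam's bound

$$
\mathcal R(\vartheta)+\mathcal R(\vartheta+hv)\ge\tfrac14h^2\Psi(v)^2 .
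$$

**4. Averaging.** Integrate this inequality over $\|\vartheta\|_\infty\le1/4$. This cube has volume depending only on $k$. The prior density equals one on it and on its translate by $hv$. Thus

$$
\mathbb E[(T-\Psi(\vartheta))^2\mid\mathcal F]\ge\frac c{1+J}.
$$

Take expectations and apply Jensen's inequality. By (6), $\mathbb E(T-\Psi(\vartheta))^2\le2\sup_\theta\mathbb E_\theta(T-\tau)^2+2\kappa/n$, which finishes the proof. ∎

**Lemma 7 (Bounds on $J$).**

(a) Every blind design satisfies $\mathbb EJ\le m(4q/\ell)^k$.

(b) If $\kappa=1$, every informed design satisfies $\mathbb EJ\le C/r$.

*Proof.* Let $K_{i,s}$ count the revealed slots $(i,s,u)$. These counts are independent $\text{Bin}(\ell,q)$ variables. For a deterministic $x\in\{\pm1\}^V$, let $\delta_{i,s}(x)$ be the value of $\delta_{i,s}$ when $X=x$. Always

$$
|\delta_{i,s}(x)|\le2K_{i,s}/\ell. \tag{7}
$$

**1. An exponential bound.** Fix $s$ and $x$, and condition on the set of revealed slots. We claim that for real numbers $y_i$, indexed by the rows with $s\in P_i$,

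$$
\mathbb E\exp\Big(\ell\sum_iy_i\delta_{i,s}(x)\Big)\le\exp\Big(2\sum_iK_{i,s}y_i^2\Big). \tag{8}
$$

Give each revealed slot a twin, and match the twins to free stubs of the same pool by a uniform injection. Given the revealed matches, the sign at a twin has mean $\bar x_{s,u}$. By Jensen's inequality, replacing each $\bar x_{s,u}$ by the corresponding twin's sign can only increase the left side of (8).

The revealed slots and their twins together form a uniform injection. Its law is unchanged when any slots are swapped with their twins. We may therefore multiply the slot-minus-twin differences by independent fair signs. Each difference is at most $2$ in absolute value, so $\cosh(2y)\le e^{2y^2}$ proves (8).

**2. Blind designs.** Given the seed, $X$ is deterministic, and the matchings and marks keep their laws. Expanding (8) to second order at zero bounds the conditional second moment of $\delta_{i,s}$ by $4K_{i,s}/\ell^2$. Averaging over the marks gives $4q/\ell$. Different values of $s$ involve independent pools and marks, which proves (a).

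**3. Informed designs with $dq\le1$.** Here $\mathbb EK_{i,s}^2\le2\ell q$. By (7),

$$
\mathbb EJ\le m(8q/\ell)^k\le Cn(q/d)^k=C/r .
$$

**4. Informed designs with $dq>1$.** Put $\mu=\ell q\ge1/(2k)$. We have $J\le\sum_s\sum_{i:s\in P_i}\delta_{i,s}^{2k}$, so it suffices to bound the inner sum for a fixed $s$.

If $K_{i,s}>2\mu$, then (7) gives $|\delta_{i,s}|\le4|K_{i,s}-\mu|/\ell$. Expanding the central binomial moment gives $\mathbb E(K_{i,s}-\mu)^{2k}\le C(\mu+\mu^k)\le C\mu^k$. The expected contribution of these rows is thus at most

$$
Cn(q/d)^k\le Cnq^{2k-1}/d=C/r .
$$

Let $\mathcal L$ be the set of remaining rows, and put $\zeta(x)=\ell^2\sum_{i\in\mathcal L}\delta_{i,s}(x)^2$. In (8), take independent $y_i\sim N(0,1/(16\mu))$ on $\mathcal L$ and $y_i=0$ elsewhere. Integrating over $y$ gives

$$
\mathbb E\exp\big(\zeta(x)/(32\mu)\big)\le2^{|\mathcal L|/2}\le2^n .
$$

Sum over the $2^n$ vectors $x$ and apply Jensen's inequality. This gives $\mathbb E\max_x\zeta(x)\le32\mu n\log4$. The maximum covers every assignment that an informed design can choose.

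On $\mathcal L$, (7) gives $|\delta_{i,s}|\le4q$. Hence

$$
\mathbb E\sum_{i\in\mathcal L}\delta_{i,s}^{2k}\le(4q)^{2k-2}\,\frac{C\mu n}{\ell^2}\le\frac{Cnq^{2k-1}}d=\frac Cr .
$$

This proves (b). ∎

## D Verification note

The proofs have not been machine checked. Besides textbook probability and analysis, they use two published results, each stated where it is applied. These are Gaussian hypercontractivity and the Diaconis–Freedman urn bound.

## E Proofs of the main results

We begin with three facts.

**Monotonicity.** All three risks are nondecreasing in $d$, because the schedule classes are nested. They are nonincreasing in $q$, because a procedure can use its seed to thin $H$ further.

**A parametric bound.** We always have

$$
R^{\rm in}\ge\frac1{9n}. \tag{9}
$$

To see this, take the empty graph. Let the treated and control outcomes of all units be independent and uniform on $\{\pm1/3\}$. The coefficient mass is at most one. Under any design, $n$ of these values remain unobserved and independent of the record. So the posterior variance of $\tau$ is $1/(9n)$.

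**A bound for moderate degrees.** If $d\ge k$, $n\ge n_0d$, and $q>0$, then

$$
R^{\rm in}\ge c\min\{1,r\}\ge cd/n. \tag{10}
$$

Indeed, Lemmas 6 and 7(b) give $R^{\rm in}+1/n\ge c\min\{1,r\}$, and $1/n\le9R^{\rm in}$ by (9).

*Proof of Theorem 1.*

**1. Upper bound.** Lemma 2 gives $R^{\rm Ber}\le C(d^{k+1}+d^k/q^k)/n$ for $q>0$. The zero estimator has risk at most one.

**2. Large degrees.** Suppose $q>0$ and $n<n_0d$. If $n<n_0k$, then (9) gives $R^{\rm in}\ge c$. Otherwise, $d'=\lfloor n/n_0\rfloor$ satisfies $k\le d'\le d$ and $d'\ge n/(2n_0)$. Applying (10) at $d'$ and using monotonicity again gives $R^{\rm in}\ge c$. Hence $R^{\rm bl}\ge R^{\rm in}\ge c$.

**3. The collection term.** Suppose $q>0$ and $n\ge n_0d$. Lemmas 6 and 7(a) with $\kappa=1$, together with (9), give

$$
R^{\rm bl}\ge c\min\{1,d^k/(nq^k)\}.
$$

**4. The degree term.** For the same $n,d$, take $\kappa=d$ and $q=1$. Then $m\le n/d$, so Lemma 7(a) gives $\mathbb EJ\le Cn/d^{k+1}$. By Lemma 6, at full retention,

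$$
R^{\rm bl}+d/n\ge c\min\{1,d^{k+1}/n\}.
$$

By (10), $d/n\le CR^{\rm bl}$. Thus $R^{\rm bl}\ge c\min\{1,d^{k+1}/n\}$ at $q=1$, and at every $q$ by monotonicity. With Step 3, this proves $R^{\rm bl}\ge cF^{\rm bl}$.

**5. Zero retention.** The risk at $q=0$ is at least the risk at $q=1/n$, where $F^{\rm bl}=1$. ∎

*Proof of Theorem 2.* For $q>0$, the lower bound is (10) when $n\ge n_0d$, and Step 2 above otherwise. It extends to $q=0$ by monotonicity, since $F^{\rm in}=1$ at $q=1/n$.

If $dq\le1$, then $F^{\rm bl}\le2F^{\rm in}$. Theorem 1 then gives $R^{\rm in}\le R^{\rm Ber}\le CF^{\rm in}\le C\sqrt{F^{\rm in}}$. If $dq>1$, use Lemma 3 when $r\le1$ and the zero estimator when $r>1$.

The two bounds show that $R^{\rm in}\to0$ exactly when $F^{\rm in}\to0$. ∎

*Proof of Theorem 3.* Here $k=1$ and $r=d/(nq)$. Theorem 2 gives the lower bound, and it gives the upper bound when $dq\le1$.

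For $dq>1$, use Lemma 5 or the zero estimator, whichever has the smaller bound, and note that

$$
p\le3+\frac{\log(Dq)}{\log(e/q)}=2+\frac{\log(eD)}{\log(e/q)}\le2\Big(1+\frac{\log(ed)}{\log(e/q)}\Big).
$$

If $q\le d^{-\varepsilon}$ with $0<\varepsilon\le1$, then $\log(e/q)\ge\varepsilon\log(ed)$. The last parenthesis is then at most $1+1/\varepsilon$. ∎

## References

[S] Source manuscript on minimax squared-error precision for the total treatment effect under additive interference and independent edge retention. Title and authors were not given in the copy used.

CausalSmith (2026). Non-archival research note, Theorem "degree-frontier", as cited in [S].

Cortez, M., Eichhorn, M., and Yu, C. L. (2022). Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

Cortez-Rodriguez, M., Eichhorn, M., and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference* 11.

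Diaconis, P., and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability* 8, 745–764.

Eichhorn, M., Khan, S., Ugander, J., and Yu, C. L. (2024). Low-order outcomes and clustered designs: combining design and analysis for causal inference under network interference. arXiv:2405.07979.

Guo, W., Liang, T., and Toulis, P. (2025). Gaussianized design optimization for covariate balance in randomized experiments. Preprint.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kandiros, V., Pipis, C., Daskalakis, C., and Harshaw, C. (2024). The conflict graph design: estimating causal effects under arbitrary neighborhood interference. arXiv:2411.10908.

Li, W., Sussman, D. L., and Kolaczyk, E. D. (2021). Causal inference under network interference with noise. Preprint.

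Saint-Jacques, G., Varshney, M., Simpson, J., and Xu, Y. (2019). Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755.

Shankar, S., et al. (2024). A/B testing under interference with partial network information. arXiv:2404.10547.

Viviano, D. (2020). Experimental design under network interference. arXiv:2003.08421.
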